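# The Query Complexity of Bayesian Regression with Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalizing a linear regression by the Lovász extension of a submodular function defines a Bayesian model. The variational bound available for its partition function loses a factor exponential in the number $p$ of coefficients. We determine how many values of the submodular function accurate inference requires. Assume that its marginal gains are bounded and that the two regularization factors are fixed positive constants. The design and the responses may be arbitrary. We show that $\tilde O(p)$ queries suffice to sample the posterior to high accuracy in total variation, and that $\tilde O(p^2/\varepsilon^2)$ queries suffice for a randomized estimate of the marginal likelihood within a factor $e^{\pm\varepsilon}$. Both bounds are optimal up to logarithms, the second provided that $\varepsilon$ is not exponentially small. For strong penalties, we also use diminishing returns to lower the query cost of repeated draws from the second power of the penalty strength to the power $3/2$.

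## 1 INTRODUCTION

Lasso, fused Lasso, $\ell_1/\ell_\infty$ group Lasso and many other structured penalties come from one construction, the Lovász extension of a submodular function $F$ [4]. Point estimation for the whole class therefore needs nothing more than a routine that evaluates $F$.

A Bayesian analysis also needs the posterior, to quantify uncertainty, and the marginal likelihood, to select hyperparameters. Takeuchi, Yoshida and Kawahara [21] extended the Bayesian Lasso [19] to every submodular penalty. To avoid the expense of Markov chain Monte Carlo, they bounded the partition function using one maximum a posteriori estimate. Their approximation ratio grows at least exponentially in the dimension $p$. This leaves open what accurate inference in their model costs.

In this paper, we answer that question in terms of evaluations of $F$. Let $\Lambda\ge1$ be the strength of the penalty relative to the Gaussian part of the model, as defined in (2). It is bounded by a constant, for all data, when the marginal gains of $F$ are bounded and the regularization factors are fixed. Our results are as follows.

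| Task | From earlier methods [11, 13] | Upper bound here | Lower bound at $\Lambda=1$ |
|---|---|---|---|
| One posterior draw | $\tilde O(\Lambda^2p^2)$ | $\tilde O(\Lambda^2p)$ | $\tilde\Omega(p)$ |
| Partition function within $e^{\pm\varepsilon}$ | $\tilde O(\Lambda^2p^3/\varepsilon^2)$ | $\tilde O(\Lambda^2p^2/\varepsilon^2)$ | $\tilde\Omega(p^2/\varepsilon^2)$, for $\varepsilon\ge2^{-p/10}$ |

Evaluating the penalty once by the greedy algorithm takes $p$ queries. For bounded $\Lambda$, a posterior draw thus costs as many queries as polylogarithmically many such evaluations, however ill-conditioned the design is. We also prove three refinements.

- For nondecreasing $F$ with gains at most one, the factor $p$ in the sampling bound drops to $F([p])$, when this value is at least one.
- For strong penalties, each draw after the first needs only $\tilde O(\Lambda^{3/2}p)$ queries.
- Every deterministic method with polynomially many queries, variational or not, has worst-case error $\tilde\Omega(p)$ in the log partition function.

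The best earlier bound we know for this class comes from Gopi, Lee and Liu [11]. Their sampler evaluates the penalty $\tilde O(\Lambda^2p)$ times, and annealing [13] then gives the second entry of that column. The stochastic gradient sampler of Chen et al. [8] pays for the total variance of the gradient estimate, which is of order $\Lambda^2p^2$ for single coordinates. The Gibbs sampler analysis in [2] needs the non-smooth part to be separable. The composite sampler in [12] assumes a sampling oracle for that part. Lower bounds for normalizing constants [10] and volumes [20] concern other oracles and function classes.

Our sampler draws on several known ideas. It follows Gaussian orbits between random events, like the Boomerang sampler [5]. It makes small velocity jumps, in the spirit of [17]. It samples coordinates of the greedy subgradient, as is done in submodular minimization [7]. Lemma 4.3 adapts Lu's Wasserstein argument for underdamped Langevin dynamics [14], and related entropy estimates for Hamiltonian and bouncy samplers appear in [15, 16, 18]. We design the jumps so that this argument tolerates both a discontinuous gradient and single-coordinate noise.

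Section 2 sets up the model. Sections 3 and 4 define and analyze the sampler. Sections 5 and 6 count queries for sampling and for the partition function, and Section 7 proves the lower bounds. Section 8 treats kernels, and Section 9 concludes.

**Notation and Preliminaries** Let $F:2^{[p]}\to\mathbb R$ satisfy $F(\emptyset)=0$, and write $F(i\mid S)=F(S\cup\{i\})-F(S)$ for $i\notin S$. Submodularity means that this gain is nonincreasing in $S$. Given $w\in\mathbb R^p$, sort its entries in decreasing order, breaking ties by index, and put
$$g_i(w)=F(i\mid\text{the indices preceding }i).$$
The Lovász extension is $f(w)=g(w)^\top w$. For nondecreasing $F$ we also consider $|f|(w)=f(|w|)$. In that case we define $g_i(w)$ by sorting $|w|$ and multiplying the gain by the sign of $w(i)$, with zero counted as positive. Either penalty is convex, and $g(w)$ is a subgradient of it [4].

We write $\chi_i$ for the $i$-th unit vector, $\|\cdot\|$ for the Euclidean norm, and $\gamma$ for $\mathcal N(0,I)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of logarithms of $p$, $\Lambda$, the number of draws and the inverse accuracies. We use the following standard facts.

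- **(F1)** If $\mu\propto e^{-H}$ and $H-\|\cdot\|^2/2$ is convex, then $\operatorname{Cov}(\mu)\preceq I$ and
$$\tfrac12W_2^2(\rho,\mu)\le \mathrm{KL}(\rho\|\mu)\le\tfrac12\mathbb E_\rho\|\nabla\log(\rho/\mu)\|^2$$
[22, Ch. 9].
- **(F2)** The optimal map $\mathcal T$ from a density $\rho$ to a density $\mu$, both with finite second moments, is the gradient of a convex function. Its distributional derivative is a positive semidefinite matrix measure. The absolutely continuous part $\nabla\mathcal T$ satisfies $\rho=\mu(\mathcal T)\det\nabla\mathcal T$, $\rho$-almost everywhere [22, Chs. 2 and 4].
- **(F3)** The increasing map from $e^{-V}$ to $e^{-W}$ on $\mathbb R$ is $\sqrt{\alpha/\beta}$-Lipschitz if $V''\le\alpha$ and $W''\ge\beta>0$ [6].
- **(F4)** Suppose that a continuous curve of probability densities solves $\partial_t\rho+\operatorname{div}(\rho u)=0$ on a compact time interval, with $u\in C^1$ and $\iint\|u\|\rho<\infty$. If $Y_0\sim\rho_0$, the solution of $\dot Y_t=u(t,Y_t)$ almost surely exists throughout the interval, and $Y_t\sim\rho_t$ [1, Prop. 8.1.8].

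## 2 INFERENCE WITH A VALUE ORACLE

Let $r=f$, or let $r=|f|$ with $F$ nondecreasing. In the model of [21], $y\mid w\sim\mathcal N(Xw,\sigma^2I)$ with $X\in\mathbb R^{n\times p}$. The prior density is $\mathcal Z_0^{-1}e^{-\eta\|w\|^2/2-\lambda r(w)}$, where $\eta,\lambda>0$. The posterior density is
$$\frac1{\mathcal Z}\exp\Big(-\frac{\|Xw-y\|^2}{2\sigma^2}-\frac\eta2\|w\|^2-\lambda r(w)\Big),\tag{1}$$
and the marginal likelihood is $(2\pi\sigma^2)^{-n/2}\mathcal Z/\mathcal Z_0$.

A *query* returns $F(S)$ exactly. We work with real arithmetic, in which scalar functions and scalar random draws are exact. The algorithm is given $b>0$ such that $|F(i\mid S)|\le b$ for all $i$ and $S$. By submodularity, the best such bound can be found with $2p+1$ queries. Define
$$M=\frac{X^\top X}{\sigma^2}+\eta I,\qquad m=\lambda_{\min}(M)\ge\eta,\qquad \Lambda=\max\Big\{1,\frac{\lambda b}{\sqrt m}\Big\}.\tag{2}$$

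Let $\bar w=M^{-1}X^\top y/\sigma^2$. The substitution $w=\bar w+M^{-1/2}x$ turns (1) into
$$\mu\propto e^{-H},\qquad H(x)=\tfrac12\|x\|^2+U(x),\qquad U(x)=\lambda r(w).$$
We denote the subgradient $\lambda M^{-1/2}g(w)$ by $\nabla U(x)$, and put $\nabla H=x+\nabla U$.

**Example Models** One may take $b=1$ for Lasso, non-overlapping group Lasso and every matroid rank function. For unweighted generalized fused Lasso, $b$ is the maximum degree. For overlapping groups, it is the largest number of groups containing one coefficient. Our algorithms do not require $F$ to be a sum of simple terms.

## 3 THE SAMPLER

Put $a_i=\lambda bM^{-1/2}\chi_i$, so that $\|a_i\|\le\Lambda$ and $\sum_ia_ia_i^\top\preceq\Lambda^2I$. A *probe* at $x$ is a random vector $z$ generated in one of two ways.

- **General probe.** Set $k=p$. Draw $i\in[p]$ and $\zeta\in[-b,b]$ uniformly, and return $z=k\operatorname{sgn}(g_i(w)-\zeta)\,a_i$. This takes two queries.
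- **Monotone probe.** Suppose that $F$ is nondecreasing and $k:=F([p])/b\ge1$. Draw $\zeta\in(0,F([p]))$ uniformly. By bisection, find the shortest prefix of the sorted order whose value is at least $\zeta$. If $i$ is its last index, return $z=k\operatorname{sgn}(g_i(w))\,a_i$. This takes $O(\log 2p)$ queries, and $i$ has probability $|g_i(w)|/(kb)$.

In both cases each index has probability at most $1/k$. With $G=k\Lambda^2$, we obtain
$$\mathbb Ez=\nabla U(x),\qquad \|z\|\le G,\qquad \mathbb Ezz^\top\preceq GI.\tag{3}$$
In particular, $U$ is $\sqrt G$-Lipschitz. The law of $z$ is locally constant in $x$ outside finitely many hyperplanes.

Let $\psi$ be the odd function with $\psi'(t)=\min\{1,(\frac32-2|t|)_+\}$. Thus $\psi(t)=t$ for $|t|\le\frac14$, while $|\psi|\le\frac12$ and $|\psi''|\le2$. Let $\varphi$ be the standard normal density. For $0\le\theta\le\frac14$, let $t\mapsto t+d_\theta(t)$ be the increasing map from $\varphi$ to the probability density $(1-\psi(\theta t))\varphi(t)$.

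Fix a rate $R\ge400G$ large enough that
$$\omega:=2G\exp\big(-R^2/(128G^2)\big)\le1.$$
The *kick* associated with $z$ is the map
$$\mathcal J_z(v)=v+d_\theta(\hat z^\top v)\,\hat z,\qquad \theta=\|z\|/R,\quad \hat z=z/\|z\|.$$
It is a corrected form of the gradient step $v\mapsto v-z/R$. By construction, it sends $\gamma$ to $(1-\psi(z^\top v/R))\gamma$.

**One round** of the sampler, from input $x_0$, has three steps.

1. Draw $v_0\sim\gamma$ and, independently, a stopping time with density $\frac12\sin t$ on $[0,\pi]$.
2. Follow the rotation $\dot x=v$, $\dot v=-x$. At each time of a Poisson process of rate $R$, take a probe $z$ at the current position and replace $v$ by $\mathcal J_z(v)$.
3. Return the position at the stopping time.

To implement this, store $w-\bar w$ and $\dot w=M^{-1/2}v$. A kick then adds a multiple of one column of $M^{-1}$ to $\dot w$. Once $M^{-1}$ and $M^{-1/2}$ are known, a round uses $O(p^2)$ operations, plus $O(p)$ for each query.

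The mean acceleration of the process is $-\nabla H(x)+E(x,v)$, where
$$E(x,v)=\mathbb E_z\big[z+R\,d_\theta(\hat z^\top v)\hat z\big].$$

**Lemma 3.1.** *For every $x$, the map $E(x,\cdot)$ is $\frac1{50}$-Lipschitz, and $\|\int E(x,v)\,d\gamma(v)\|\le\omega$.*

*Proof.* The second derivative of $t^2/2-\log(1-\psi(\theta t))$ lies within $8\theta^2$ of $1$. Applying (F3) in both directions gives
$$(1+8\theta^2)^{-1/2}\le1+d_\theta'\le(1-8\theta^2)^{-1/2},$$
so $|d_\theta'|\le8\theta^2$. The Jacobian of $E$ in $v$ is the symmetric matrix $R\,\mathbb E_z[d_\theta'\hat z\hat z^\top]$. By (3), its operator norm is at most $8G/R\le\frac1{50}$.

For a standard normal scalar $\xi$, we have $\mathbb Ed_\theta(\xi)=-\mathbb E\,\xi\psi(\theta\xi)=-\theta\,\mathbb E\psi'(\theta\xi)$. Hence
$$|\theta+\mathbb Ed_\theta(\xi)|\le\theta\Pr(|\theta\xi|>\tfrac14)\le2\theta e^{-1/(32\theta^2)}.$$
Multiply by $R$ and use $\theta\le G/R$. □

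The Lipschitz bound involves the operator norm of $\mathbb Ezz^\top$ and not its trace. This is where the factor $p$ is saved.

## 4 CONVERGENCE GUARANTEE

Each round removes a fixed fraction of the relative entropy, up to an error of order $\omega$.

**Theorem 4.1.** *Suppose that the input law $\rho$ has finite moments of all orders and $\mathrm{KL}(\rho\|\mu)<\infty$. Then the output law $\rho'$ has finite moments of all orders, and*
$$\mathrm{KL}(\rho'\|\mu)\le\tfrac78\,\mathrm{KL}(\rho\|\mu)+4\omega.$$

For the analysis, run the process on all of $[0,\pi]$. A kick multiplies $1+\|(x,v)\|$ by at most a constant, and the number of kicks is Poisson. Thus $\sup_t\|(x_t,v_t)\|$ has all moments.

Put $\Pi=\mu\otimes\gamma$ and $K(t)=\mathrm{KL}(\operatorname{Law}(x_t,v_t)\|\Pi)$. The chain rule gives $K=K_x+K_v$, where
$$K_x(t)=\mathrm{KL}(\operatorname{Law}(x_t)\|\mu),\qquad K_v(t)=\mathbb E\,\mathrm{KL}(\operatorname{Law}(v_t\mid x_t)\|\gamma).$$
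Applying (F1) conditionally on $x_t$, we can find $v_t'\sim\gamma$, independent of $x_t$, such that
$$\mathbb E\|v_t-v_t'\|^2\le2K_v(t).\tag{4}$$

We need two lemmas. The first shows that the total entropy barely grows. The second shows that a fixed share of it sits in the velocity, which is discarded at the end of the round.

**Lemma 4.2.** *For $0\le t\le\pi$, we have $K(t)\le1.04\,(K(0)+\pi\omega)$.*

*Proof.* Let $Q$ be the Markov kernel of one probe and kick. Then $\Pi Q=q\Pi$, where $q(x,v)=1-\mathbb E_z\psi(z^\top v/R)$. Define
$$D(x,v)=\nabla U(x)^\top v-R(1-q)=\mathbb E_z\big[z^\top v-R\psi(z^\top v/R)\big].$$
Let $\Phi_t$ be the rotation. Let $\mathcal S_t$ act on a measure by weighting it with $\exp(-\int_0^t(R+D)\circ\Phi_s\,ds)$ and then pushing it forward by $\Phi_t$. The rotation preserves $\gamma\otimes\gamma$, and $\nabla U^\top v$ integrates along an orbit to the increment of $U$. Therefore, for $h\ge0$,
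$$\mathcal S_t(h\Pi)=(h\circ\Phi_{-t})\exp\Big(-R\int_0^tq\circ\Phi_{-s}\,ds\Big)\Pi.\tag{5}$$

Start the process from $\Pi$, weight each path by $\exp(-\int_0^tD(x_s,v_s)\,ds)$, and let $\nu_t$ be the resulting measure of $(x_t,v_t)$. Expanding in the number of kicks shows that $\nu_t$ is the minimal nonnegative solution of
$$\nu_t=\mathcal S_t\Pi+R\int_0^t\mathcal S_s(\nu_{t-s}Q)\,ds.$$
By (5) and $\Pi Q=q\Pi$, the constant family $\Pi$ also solves this equation. Hence $\nu_t\le\Pi$.

The actual path law has relative entropy $K(0)$ with respect to the path law started from $\Pi$. For bounded $h$, the variational formula for relative entropy gives
$$\mathbb Eh(x_t,v_t)-\int_0^t\mathbb ED(x_s,v_s)\,ds\le K(0)+\log\nu_t(e^h)\le K(0)+\log\Pi(e^h).$$
Optimizing over $h$ yields $K(t)\le K(0)+\int_0^t\mathbb ED\,ds$. In particular, $K$ is bounded.

Finally, $(a-c)_+\le a^2/(4c)$ for $c>0$, so for any $v'$,
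$$|D(x,v)|\le\mathbb E_z\big(|z^\top v|-\tfrac R4\big)_+\le\mathbb E_z\big(|z^\top v'|-\tfrac R8\big)_++\tfrac2R\,\mathbb E_z\big(z^\top(v-v')\big)^2.$$
Take $v'=v_s'$. A Gaussian tail bound, (3) and (4) give $\mathbb ED\le\omega+4GK(s)/R$. Gronwall's inequality completes the proof, since $e^{4\pi G/R}\le1.04$. □

Write $\langle h\rangle=\frac12\int_0^\pi h(t)\sin t\,dt$.

**Lemma 4.3.** *We have $\langle K_x\rangle\le5\langle K_v\rangle+4\omega^2$.*

*Proof.* We follow the second-variation method of [14], smoothing the position first to obtain the necessary regularity.

*Step 1: smoothing.* Fix $s\in(0,1)$ and an independent $\xi\sim\gamma$, and put $\tilde x_t=x_t+s\xi$. Its density $\rho_t$ is positive and smooth. Conditionally on $\tilde x_t$, let $u$ and $\Theta$ be the mean and covariance of $v_t$, and let $\bar A$ be the mean of $-\nabla H(x_t)+E(x_t,v_t)$. Dynkin's formula gives
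$$\partial_t\rho+\operatorname{div}(\rho u)=0,\qquad \partial_t(\rho u)+\operatorname{div}\big(\rho(uu^\top+\Theta)\big)=\rho\bar A.$$

All terms are continuous in time. Indeed, the path is almost surely continuous at any fixed time. Also, $x_t$ has a density by Lemma 4.2, so it almost surely avoids the hyperplanes on which the probe law changes. Thus $u\in C^1$, and
$$A:=\partial_tu+(u\cdot\nabla)u=\bar A-\operatorname{div}(\rho\Theta)/\rho.$$

For any integrable function $V$ of $(x_t,v_t)$, the spatial gradient of $\rho\,\mathbb E[V\mid\tilde x_t]$ is $-\rho\,\mathbb E[V\xi\mid\tilde x_t]/s$. Hence $u$, $\Theta$, $\operatorname{div}(\rho\Theta)/\rho$ and $A$ are polynomials in conditional expectations of variables with all moments. For fixed $s$, their moments under $\rho_t$ are bounded uniformly in $t$.

By (F4), there is a process $Y_t\sim\rho_t$ with $\dot Y_t=u(t,Y_t)$ and $\ddot Y_t=A(t,Y_t)$. These are continuous along paths and bounded in $L^4$. It follows that $t\mapsto Y_t$ is a $C^2$ curve in $L^2$.

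*Step 2: second variation.* Let $\mathcal T$ be the optimal map from $\rho_t$ to $\mu$, and set
$$W(t)=\tfrac12W_2^2(\rho_t,\mu)=\min_{Z\sim\mu}\tfrac12\mathbb E\|Y_t-Z\|^2.$$
The functions under the minimum have uniformly bounded first and second derivatives in $t$. Thus $W$ is Lipschitz and semiconcave, and the singular part of $W''$ is nonpositive. Comparing with the fixed variable $Z=\mathcal T(Y_t)$ gives, for almost every $t$,
$$W''\le\mathbb E\|u\|^2+\mathbb E(\tilde x_t-\mathcal T)^\top A.\tag{6}$$
Here and below, all fields are evaluated at $\tilde x_t$.

*Step 3: the covariance term.* Integration by parts and (F2) give
$$-\mathbb E\Big[(\tilde x_t-\mathcal T)^\top\frac{\operatorname{div}(\rho\Theta)}\rho\Big]\le\mathbb E\operatorname{tr}\big(\Theta(I-\nabla\mathcal T)\big).$$
To justify this, insert smooth cutoffs increasing to $1$, with gradients tending uniformly to zero. The singular part of the derivative of $\mathcal T$ has a favorable sign and can be dropped. Use monotone convergence for $\operatorname{tr}(\Theta\nabla\mathcal T)\ge0$, and dominated convergence for the other terms.

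Since $\operatorname{tr}(\Theta\nabla\mathcal T)\ge p+\log\det\Theta+\log\det\nabla\mathcal T$, we have
$$\|u\|^2+\operatorname{tr}\big(\Theta(I-\nabla\mathcal T)\big)\le2\,\mathrm{KL}(\mathcal N(u,\Theta)\|\gamma)-\log\det\nabla\mathcal T.$$
Gaussians maximize entropy for a given mean and covariance. By this fact and data processing, the first term on the right has expectation at most $2K_v$. By (F2),
$$-\mathbb E\log\det\nabla\mathcal T=-\mathrm{KL}(\rho_t\|\mu)+\mathbb EH(\tilde x_t)-\mathbb EH(\mathcal T).$$

*Step 4: the force term.* Strong convexity of $H$ and independence of $\xi$ give
$$-\mathbb E(\tilde x_t-\mathcal T)^\top\nabla H(x_t)\le\mathbb EH(\mathcal T)-\mathbb EH(x_t)-\tfrac12\mathbb E\|\mathcal T-x_t\|^2.$$
Let $\mathcal E(t)$ be the $L^2$ norm of $\mathbb E[E(x_t,v_t)\mid x_t]$. Conditioning on $(x_t,\xi)$ and using (F1), we get
$$\mathbb E(\tilde x_t-\mathcal T)^\top E(x_t,v_t)\le\sqrt{2W}\,\mathcal E\le\tfrac12\mathrm{KL}(\rho_t\|\mu)+\mathcal E^2.$$
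Uniformly in $t$, we have $\mathbb EH(\tilde x_t)-\mathbb EH(x_t)=O(s)$ and $\frac12\mathbb E\|\mathcal T-x_t\|^2=W+O(s)$. Substituting these bounds in (6) yields
$$W''+W\le2K_v+\mathcal E^2-\tfrac12\mathrm{KL}(\rho_t\|\mu)+O(s).$$

*Step 5: averaging.* Treating $W''$ as a measure, we have
$$\int_0^\pi(W''+W)\sin t\,dt=W(0)+W(\pi)\ge0.$$
Let $s\to0$. Lower semicontinuity of relative entropy and Fatou's lemma give $\langle K_x\rangle\le4\langle K_v\rangle+2\langle\mathcal E^2\rangle$. Lemma 3.1 and (4) give $\mathcal E\le\omega+\frac1{50}\sqrt{2K_v}$, and the claim follows. □

*Proof of Theorem 4.1.* By convexity, $\mathrm{KL}(\rho'\|\mu)\le\langle K_x\rangle$. The two lemmas give
$$6\langle K_x\rangle\le5\langle K\rangle+4\omega^2\le5.2\,(K(0)+\pi\omega)+4\omega^2.$$
Now use $K(0)=\mathrm{KL}(\rho\|\mu)$ and $\omega\le1$. □

## 5 UPPER BOUNDS FOR SAMPLING

### 5.1 GENERAL CASE

**Theorem 5.1.** *For every model (1) and every $\delta\in(0,\frac12]$, a point within total variation distance $\delta$ of the posterior can be generated with*
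$$O\big(\Lambda^2p\log^{3/2}(\Lambda p/\delta)\big)$$
*queries in expectation. If $F$ is nondecreasing and $k=F([p])/b\ge1$, then $O(\Lambda^2k\log(2p)\log^{3/2}(\Lambda k/\delta))$ expected queries suffice.*

*Proof.* Take $R=400G\sqrt{\log(2G/\delta)}$, so that $\omega\le\delta^2/64$. Start from $\gamma$. By (F1) and (3), $\mathrm{KL}(\gamma\|\mu)\le G/2$. After $j$ rounds, Theorem 4.1 bounds the relative entropy by $(7/8)^jG/2+32\omega$. This is at most $\delta^2$ for some $j=O(\log(G/\delta))$, and Pinsker's inequality applies. A round takes at most $\pi R$ probes in expectation. □

### 5.2 STRONG PENALTIES

So far, submodularity has supplied only convexity and cheap probes. Diminishing returns also lets us predict the outcomes of probes without querying $F$. Define
$$\kappa=\max_iM_{ii}/m,\qquad \Gamma=\min\big\{\Lambda^2,\ \Lambda(\Lambda+\sqrt\kappa)^{1/2}\big\}.$$
We have $\Gamma=O(\Lambda^{3/2})$ if the penalty is strong, in the sense that $\lambda b\ge\max_i\sqrt{M_{ii}}$. The same holds if $M$ is a multiple of the identity, as it is for the prior.

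**Theorem 5.2.** *For every model (1), $N\ge1$ and $\delta\in(0,\frac12]$, one can generate $N$ points whose joint law is within total variation distance $\delta$ of $N$ independent posterior draws, using $\tilde O(\Lambda^2p+N\Gamma p)$ queries in expectation.*

The proof is a squeeze argument in the sense of [9], based on the next two lemmas.

**Lemma 5.3.** *If $\|w'-w\|_\infty<h$, then $g_i(w-2h\chi_i)\le g_i(w')\le g_i(w+2h\chi_i)$.*

*Proof.* Let $r=f$. An index that precedes $i$ for $w+2h\chi_i$ also precedes it for $w'$. An index that precedes $i$ for $w'$ also precedes it for $w-2h\chi_i$. Diminishing returns gives both inequalities.

For $r=|f|$, consider either inequality. If the $i$-th entries of the two points have the same sign, the same comparison applies to absolute values. Otherwise the inequality follows from the signs, because all gains are nonnegative. □

**Lemma 5.4.** *Under (1), the conditional density of $w(i)$ given the other entries is at most $\lambda b+\sqrt{M_{ii}}$.*

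*Proof.* The density has the form $\rho(t)\propto e^{-M_{ii}(t-c)^2/2-\phi(t)}$ with $|\phi'|\le\lambda b$. Integration by parts gives $\mathbb E[M_{ii}(t-c)^2+(t-c)\phi'(t)]=1$. Thus $a=M_{ii}(\mathbb E(t-c)^2)^{1/2}$ satisfies $a^2\le M_{ii}+\lambda ba$, and so $a\le\sqrt{M_{ii}}+\lambda b$. Finally, $\sup\rho\le\frac12\int|\rho'|\le\frac12(a+\lambda b)$. □

*Proof of Theorem 5.2.* If $\Gamma=\Lambda^2$, apply Theorem 5.1 $N$ times with accuracy $\delta/N$. Otherwise use general probes, and put
$$\delta_1=\delta/(NG),\qquad s=\delta_1^2/(pG),\qquad R=400G\sqrt{\log(2G/\delta_1)}.$$
Obtain the first point from Theorem 5.1 with accuracy $\delta_1$. Obtain each later point by running $O(\log(pG/\delta_1))$ rounds from $x+s\xi$, where $x$ is the previous point and $\xi\sim\gamma$.

*Independence.* Suppose that $x\sim\mu$. Then
$$\mathbb EH(x+s\xi)-\mathbb EH(x)\le s^2p/2+s\sqrt{Gp}\le2\delta_1^2.\tag{7}$$
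By (F1), the differential entropy of $\mu$ is at most that of $\gamma$. Hence $\mathbb E_x\mathrm{KL}(\mathcal N(x,s^2I)\|\mu)\le1+p\log(1/s)$. Apply Theorem 4.1 conditionally on $x$. It shows that $x$ and the next point have joint law within $\delta_1$ of $\mu\otimes\mu$. By induction, the $N$ points are within $N\delta_1\le\delta$ of $\mu^{\otimes N}$.

*Saving queries.* Put
$$\tau=1/\Gamma,\qquad c=\sqrt{2\log(p/\delta_1)},\qquad h=2\tau c/\sqrt m.$$
Divide each round into windows of length $\tau$. At the starting point $w$ of a window, compute all the values $g_i(w\pm2h\chi_i)$, using $4p$ queries.

Now consider a probe $(i,\zeta)$ at a point $w'$ in this window. If $\|w'-w\|_\infty<h$ and $\zeta$ lies outside the interval of Lemma 5.3, its outcome is already known. Only in the remaining cases do we query $F$. The law of the process is unchanged.

*Counting.* Again suppose that $x\sim\mu$. Convolution increases differential entropy, so (7) bounds $\mathrm{KL}(\operatorname{Law}(x+s\xi)\|\mu)$ by $2\delta_1^2$. By Theorem 4.1 and Lemma 4.2, $K(t)=O(\delta_1^2)$ throughout every round.

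By (4) and a Gaussian tail bound, $\mathbb E(\sqrt m\|\dot w_t\|_\infty-c)_+=O(\delta_1)$. Integrate over the window and apply Markov's inequality. The displacement reaches $h$ with probability $O(\delta_1)$.

As a function of $w(i)$, the value $g_i(w)$ is nondecreasing and lies in $[-b,b]$. The length of the interval in Lemma 5.3 therefore has integral at most $8hb$ over $w(i)$. By Lemma 5.4 and Pinsker's inequality, $\zeta$ falls in that interval with probability at most
$$4h\sqrt m\,(\Lambda+\sqrt\kappa)+O(\delta_1).$$
The Poisson increments and the pairs $(i,\zeta)$ are independent of the past. The expected number of queries in a round is thus
$$O\big(p/\tau+R\tau c(\Lambda+\sqrt\kappa)+R\delta_1\big)=\tilde O(\Gamma p).$$
The actual previous point is within $N\delta_1$ of $\mu$. This adds only $O(RN\delta_1)=\tilde O(1)$ expected queries per round. □

## 6 ESTIMATING THE PARTITION FUNCTION

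**Theorem 6.1.** *For every model (1) and every $\varepsilon\in(0,1]$, one can estimate $\log\mathcal Z$ within $\varepsilon$, with probability at least $9/10$, using*
$$\tilde O\big(\Lambda^2p^{3/2}+\Gamma p^2/\varepsilon^2\big)\le\tilde O\big(\Lambda^2p^2/\varepsilon^2\big)$$
*queries in expectation. In particular, if $\lambda b/\sqrt\eta=O(1)$, then $\tilde O(p^2/\varepsilon^2)$ expected queries give the log marginal likelihood within $\varepsilon$ with probability at least $4/5$, for all $X$, $y$ and $\sigma$.*

*Proof.* We use the annealing method of [13]. Put $Z(\beta)=\int e^{-\beta H}$, so that $\mathcal Z$ is a known multiple of $Z(1)$. For $\beta\le1$, the law proportional to $e^{-\beta H}$ corresponds to (1) with parameters $(\sigma^2/\beta,\beta\eta,\beta\lambda)$. This change increases neither $\Lambda$ nor $\Gamma$.

Let $\alpha=p^{-1/2}$ and $\beta_j=(1+\alpha)^{j-J}$ for $0\le j\le J$. Choose $J=\tilde O(\sqrt p)$ so that $\beta_0\le\varepsilon^2/(16p^2\Lambda^2)$. For $\xi\sim\gamma$,
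$$Z(\beta_0)=(2\pi/\beta_0)^{p/2}e^{-\beta_0U(0)}\;\mathbb E\exp\big(-\beta_0[U(\xi/\sqrt{\beta_0})-U(0)]\big).$$
Since $U$ is $\Lambda\sqrt p$-Lipschitz, the last exponent has absolute value at most $c\|\xi\|$, where $c=\varepsilon/(4\sqrt p)$. The logarithm of the expectation thus has absolute value at most $c\sqrt p+c^2/2\le\varepsilon/2$. We replace this expectation by $1$.

If $x$ has density proportional to $e^{-\beta_jH}$, then $V_j=e^{-\alpha\beta_jH(x)}$ has mean $Z(\beta_{j+1})/Z(\beta_j)$. The function
$$\beta^pZ(\beta)=\int e^{-\beta H(x/\beta)}\,dx$$
is log-concave by Prékopa's theorem, because $\beta H(x/\beta)$ is jointly convex. Hence
$$\frac{\mathbb EV_j^2}{(\mathbb EV_j)^2}=\frac{Z(\beta_j)\,Z((1+2\alpha)\beta_j)}{Z((1+\alpha)\beta_j)^2}\le\Big(\frac{(1+\alpha)^2}{1+2\alpha}\Big)^p\le e.$$

For each $j<J$, average $N=\lceil1000J/\varepsilon^2\rceil$ independent copies of $V_j$, and multiply the averages. The product has relative variance at most $e^{2J/N}-1$. By Chebyshev's inequality, its logarithm is within $\varepsilon/2$ of $\log(Z(1)/Z(\beta_0))$ with probability at least $0.95$.

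Generate each batch independently by Theorem 5.2, with $\delta=1/(20J)$. Each evaluation of $H$ takes $p$ further queries. The total is $\tilde O(J\Lambda^2p+JN\Gamma p)$, as claimed. For the last statement, apply the result with accuracy $\varepsilon/2$ to both $\mathcal Z$ and $\mathcal Z_0$. The latter is the case $X=0$, $y=0$. □

## 7 LOWER BOUNDS

The dependence on $p$ and $\varepsilon$ cannot be improved beyond logarithms, even though queries return exact real numbers.

**Theorem 7.1.** *Let $\lambda=\eta=\sigma=1$, $X=0$ and $y=0$, and fix either choice of $r$. Let $F$ range over submodular functions with gains in $[0,1]$. The following hold for all sufficiently large $p$.*

1. *For $2^{-p/10}\le\varepsilon\le1$, estimating $\log\mathcal Z$ within $\varepsilon$ with probability $2/3$ requires*
$$\Omega\Big(\frac{p^2}{\varepsilon^2\log^{16}(p/\varepsilon)}\Big)$$
*expected queries on some $F$. The same bound holds for the log marginal likelihood, with $X$ a suitable multiple of the identity.*
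2. *A deterministic algorithm making at most $N$ queries, where $2\le N\le2^{p/10}$, has error $\Omega(p/\log^4N)$ in $\log\mathcal Z$ on some $F$.*
3. *For sufficiently large $k\le p/2$, sampling within total variation distance $1/2$ requires $\Omega(k/\log k)$ expected queries on some $F$ with $F([p])=k$.*

The idea for the first part is to hide many small Gaussian perturbations in $F$. The partition function reflects their common variance, while a query reveals only one linear combination of them.

Fix an even $\ell\le p$, and form $t=\lfloor p/\ell\rfloor$ disjoint blocks $B_1,\dots,B_t$ of size $\ell$. Define
$$F_a(S)=\sum_{j=1}^t\big[\phi(|S\cap B_j|)+a_j(S\cap B_j)\big],\qquad \phi(i)=\frac{3i}4-\frac{i^2}{4\ell},$$
where $a_j(T)=0$ unless $|T|=\ell/2$. Each block has $L=\binom{\ell}{\ell/2}\ge2^{\ell/2}$ free parameters. We define the penalty by the sorting formula even when $F_a$ is not submodular, and write $\mathcal Z(a)$ for the partition function.

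**Lemma 7.2.** *If all $|a_j(T)|\le1/(4\ell)$, then $F_a$ is submodular with gains in $[0,1]$. Moreover, there are a random variable $\Delta\ge0$ and an absolute constant $C$ such that, for all $a$,*
$$\frac{\mathcal Z(a)}{\mathcal Z(0)}=\prod_{j=1}^t\Big(\frac1L\sum_{|T|=\ell/2}\mathbb Ee^{-a_j(T)\Delta}\Big),\tag{8}$$
$$\Pr\big(\Delta\ge1/(8\ell^2)\big)\ge\tfrac12,\qquad \mathbb Ee^{\Delta^2/(16\ell)}\le C.$$

*Proof.* The first differences of $\phi$ lie in $[\frac14,\frac34]$, and its second differences equal $-1/(2\ell)$. A gain involves at most one nonzero perturbation, and a second difference within a block involves at most two. This proves the first claim.

For $a=0$, the posterior is a product over the blocks and the unused coordinates. Let $w\in\mathbb R^\ell$ have the law of one block, and sort $w$ or $|w|$ according to the choice of $r$. Let $T$ be the set of the first $\ell/2$ indices. Let $\Delta$ be the gap between the entries in positions $\ell/2$ and $\ell/2+1$. The perturbation adds $a_j(T)\Delta$ to the penalty. By exchangeability, $T$ is uniform and independent of $\Delta$, which proves (8).

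Lemma 5.4 bounds each conditional density by $2$. A union bound over pairs then gives $\Pr(\Delta<h)\le4\ell^2h$ for every $h>0$. Finally, the unperturbed penalty has absolute value at most $\|w\|_1$, so $\mathbb Ee^{\|w\|^2/8}\le C^\ell$. The last claim follows from $\Delta^2\le2\|w\|^2$ and Jensen's inequality. □

*Proof of Theorem 7.1.* In parts 1 and 3, stop the algorithm after $100$ times its worst-case expected number of queries. This changes its output with probability at most $0.01$, so it suffices to bound the resulting limit $N$.

*Part 1.* Take $\ell=2\lceil\log_2(C_1p/\varepsilon^2)\rceil$, with $C_1$ a large constant. Then $\ell\le p$ for large $p$. Draw all free parameters independently from $\mathcal N(0,s)$, where
$$s\in\{s_0,(1+\theta)s_0\},\qquad s_0=\frac1{200\ell^3},\qquad \theta=\frac{C_2\,\varepsilon\ell^8}{p}.$$
Here $C_2$ is another large constant, and $\theta\le1$ for large $p$. The probability that some parameter exceeds $1/(4\ell)$ in absolute value is at most $2p\,2^\ell e^{-3\ell}\le0.01$.

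The factors in (8) are independent. Each has mean $\mathcal M(s)=\mathbb Ee^{s\Delta^2/2}\ge1$ and variance at most $\mathbb Ee^{2s\Delta^2}/L\le C/L$. Their product therefore has relative variance $O(p/L)=O(\varepsilon^2/C_1)$. With probability at least $0.99$,
$$\big|\log\mathcal Z(a)-\log\mathcal Z(0)-t\log\mathcal M(s)\big|\le\varepsilon.$$

The function $\log\mathcal M$ is convex, and its derivative at zero is $\mathbb E\Delta^2/2\ge1/(256\ell^4)$. The two possible values of $t\log\mathcal M(s)$ thus differ by at least $t\theta s_0/(256\ell^4)\ge8\varepsilon$. Even an estimator with error $2\varepsilon$ and success probability $2/3$ therefore identifies $s$ with probability at least $0.6$ under either hypothesis.

Now fix the algorithm's random seed. A query returns a known constant plus a linear functional of the Gaussian vector $a$. Orthonormalize these functionals as they arrive. Each answer is either determined by earlier answers or reveals one new independent $\mathcal N(0,s)$ variable. The transcript is hence a function of $N$ such variables, and this function does not depend on $s$. The relative entropy between the two transcript laws is at most
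$$\tfrac N2\big(\theta-\log(1+\theta)\big)\le N\theta^2/4.$$
Their total variation distance, with the seed included, is at least $0.2$. Pinsker's inequality gives $N=\Omega(\theta^{-2})$, as required.

For the marginal likelihood, take $X=cI$ and $y=0$. As $c\to\infty$, we have $\mathcal Z\cdot((c^2+1)/2\pi)^{p/2}\to1$ uniformly over the class. For large $c$, an estimate of the log marginal likelihood within $\varepsilon$ thus gives $\log\mathcal Z_0$ within $2\varepsilon$. This is the problem just treated.

*Part 2.* Take $\ell=2\lceil\log_2(2N)\rceil$, and run the algorithm on $F_0$. In each block, at least half of the middle sets never occur as the intersection of a query with that block. Give these sets the value $a_j(T)=1/(4\ell)$. All answers remain the same. By Lemma 7.2, each factor in (8) is at most $1-\Omega(\ell^{-3})$. The two log partition functions therefore differ by $\Omega(p/\ell^4)$.

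*Part 3.* Form $k$ disjoint pairs of indices, and let $A$ contain one uniformly chosen index from each pair. Put $F(S)=|S\cap A|$. The posterior has independent entries. From a sample, guess that the smaller entry of each pair belongs to $A$, comparing absolute values if $r=|f|$. For an exact sample, each guess is right with probability $\frac12+2c$, where $c>0$ is an absolute constant.

By Hoeffding's inequality, the algorithm must then yield at least $(\frac12+c)k$ right guesses with probability at least $\frac14$. For a fixed seed, it has at most $(k+1)^N$ possible outputs. Each output achieves that many right guesses for at most an $e^{-2c^2k}$ fraction of the sets $A$. Thus $(k+1)^Ne^{-2c^2k}\ge\frac14$. □

## 8 KERNEL REGRESSION

The kernel model of [21] has negative log posterior
$$\frac{\|\mathbf Kw-y\|^2}{2\sigma^2}+\frac\eta2w^\top\mathbf Kw+\lambda r(w),\qquad w\in\mathbb R^n,$$
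up to a constant. Our upper bounds use the quadratic part only through its Hessian, its minimizer and its minimum value. If the kernel matrix $\mathbf K$ is positive definite, Theorems 5.1 and 5.2 and the first statement of Theorem 6.1 therefore hold with $p=n$ and $M=\mathbf K^2/\sigma^2+\eta\mathbf K$. In this case $m$, and hence $\Lambda$, depends on the smallest eigenvalue of $\mathbf K$.

## 9 CONCLUSIONS

For bounded gains and fixed positive regularization factors, a posterior draw in regression with a submodular penalty has query complexity $\tilde\Theta(p)$. The marginal likelihood has randomized query complexity $\tilde\Theta(p^2/\varepsilon^2)$ for $2^{-p/10}\le\varepsilon\le1$. The upper bounds hold for every design, and no deterministic method with polynomially many queries can match their accuracy over the whole class.

Our bounds grow polynomially with $\Lambda$, and we have not determined the optimal exponent. The saving for strong penalties concerns queries only, not arithmetic, and it applies only after the first draw. We have not studied finite-precision arithmetic or empirical performance.
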